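# Tight Bounds for Environment Design with a Linear Programming Agent

Claude

*Autonomous unpublished manuscript*

## Abstract

An interested party adjusts the costs of an agent who solves a linear program with known constraints and private costs. It has a single target decision and a linear goal, and some admissible change is promised to induce the target with margin $\epsilon$. Zhang, Chen and Parkes [2009a] showed that logarithmically many rounds suffice. We determine how far their bound can be improved, counting rounds rather than computation and allowing only admissible changes.

With $n>d$ variables and $d$ unknown costs of range $R$, the worst case over linear programs is $d\log_2(R/\epsilon)$ rounds, up to an additive $O(d\log(n\log(R/\epsilon)))$. The hard program depends on $\epsilon$, and this is unavoidable. For a fixed program with $k$ adjustable costs, $(1+o(1))\,k/\log_2 k$ rounds per bit of precision suffice, plus a constant depending on the program, however many costs are unknown. Here $o(1)$ vanishes as $k$ grows, and the simplex gives a matching lower bound.

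## 1 Introduction

Influencing an agent with private costs takes trial and error. A road authority revises its tolls and watches which route a carrier takes. A buyer revises its bonuses and watches which production plan a supplier adopts. Each trial takes time, and each must respect the limits on what can be changed.

Zhang *et al.* [2009a] formulate such problems as *environment design*. For an agent who solves a linear program (LP), their method repeatedly acts on the centroid of the remaining candidate cost vectors. With $d$ unknown costs of range $R$ and margin $\epsilon$, their bound is about $1.51\,d\log_2(R/\epsilon)$ rounds for each step of an outer binary search on the goal value. The constant comes from the inequality of Grünbaum [1960]. They give no lower bound.

Their method extracts one halfspace from each observation. A decision reveals more than that, because it beats every alternative in a known feasible region. In this paper we ask how much the extra information is worth. The answer depends on whether the LP is chosen before or after the precision.

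1. **In the worst case over LPs, a round is worth one bit.** We construct an agent with $d+1$ variables for which every randomized strategy needs $d\log_2(R/\epsilon)-10d$ rounds (Theorem 1). A deterministic strategy matches the leading term for all LPs (Theorem 2). Thus both the outer search and the factor $1.51$ can be removed, and the resulting leading constant is optimal.

2. **For a fixed LP, a round is eventually worth about $\log_2 k$ bits**, where $k$ is the dimension of the set of admissible changes. As $\epsilon\to0$, the supremum over fixed LPs of the number of rounds per bit of precision lies between
$$\frac{k}{\log_2(k+1)}\qquad\text{and}\qquad S_k=\sum_{j=1}^k\frac1{\log_2(j+1)}$$
(Theorems 3 and 4). The ratio of these bounds tends to one, so the simplex, which gives the lower bound, is asymptotically the hardest feasible region.

All results concern a single target and a linear goal. Unlike the centroid method, our strategies are not claimed to run in polynomial time.

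### 1.1 Related work

Active indirect elicitation was introduced by Zhang and Parkes [2008], with logarithmic bounds in [Zhang *et al.*, 2009a; 2009b]. We borrow from the latter papers the idea of relaxing observations so that a small cube around the true costs survives. Roth *et al.* [2016] use responses to prices as subgradients, a view that we adopt in Section 4.

The closest tight result is due to Zhang and Conitzer [2020]. They learn the values of an additive buyer with a cardinality constraint, when every good can be priced. For unit demand, their biased binary search saves a factor logarithmic in the number of goods, and they prove a matching lower bound. Our Theorem 3 is a routine adaptation of such a counting bound. The new point is Theorem 4: the same saving is available for every polytope, under arbitrary polyhedral limits on the changes, and with unknown costs that cannot be adjusted.

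Minimizing an unknown convex function of $k$ variables takes $\Omega(k\log(1/\epsilon))$ queries [Nemirovski and Yudin, 1983; Braun *et al.*, 2017]. Theorem 1 shares the idea of embedding one binary search per coordinate, but our adversary chooses only $d$ costs in a public LP. Bei *et al.* [2015] study a different problem in which the constraints themselves are hidden.

Our partition lemma is in the spirit of conical equipartitions [Vrećica and Živaljević, 2001] and the polytopal Sperner lemma [De Loera *et al.*, 2002]. Chen *et al.* [2024] also obtain balanced queries from a fixed point theorem. Projecting out directions that are already known accurately is an idea from Lobel *et al.* [2018].

## 2 The LP Environment Design Problem

### 2.1 Problem setup

Logarithms are base two, and $|\cdot|$ is the Euclidean norm.

A *design instance* $\Pi=(P,x_T,D,g)$ consists of a polytope $P\subset\mathbb R^n$ of decisions, a target vertex $x_T$, a polytope $D\subset\mathbb R^n$ of admissible changes, and a goal vector $g$. The per-coordinate bounds and the budget at $x_T$ used by Zhang *et al.* [2009a] define such a $D$. We write $k=\dim D$.

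The interested party knows $\Pi$ but not the agent's cost vector $c$. In each round it picks $\Delta\in D$ and observes a minimizer of $(c+\Delta)\cdot x$ over $P$. Ties are broken by an unknown deterministic rule.

**Definition 1.** A change $\Delta\in D$ is *$\epsilon$-robust* for $c$ if $x_T$ is optimal for $c+\Delta+q$ whenever $\|q\|_\infty\le\epsilon/2$. If such a change exists, $c$ is *$\epsilon$-solvable*, and $\mathrm{OPT}_\epsilon(c)$ is the largest value of $g\cdot\Delta$ among these changes.

**Definition 2.** A round is *winning* if the agent picks $x_T$ and $g\cdot\Delta\ge\mathrm{OPT}_\epsilon(c)$.

The interested party need not recognize a winning round when it occurs. At the end, it keeps the best change that induced $x_T$.

The LP benchmark of Zhang *et al.* [2009a, Theorem 7] requires robustness to axis perturbations of length about $n\epsilon$. It is therefore no higher than ours, and our upper bounds apply to it. Theorem 1 applies to it after replacing $\epsilon$ by $3n\epsilon$.

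Let $\mathcal A=\{x_T-v: v\text{ a vertex of }P\}$. We identify a response with a maximizer of $a\cdot(c+\Delta)$ over $a\in\mathcal A$, where $a=0$ means the target. If the agent returns a non-vertex, we replace it by a vertex other than $x_T$ of the smallest face containing it. That vertex is also optimal. A change $\Delta\in D$ is $\epsilon$-robust exactly when
$$a\cdot(c+\Delta)\le-\tfrac\epsilon2\|a\|_1\qquad\forall a\in\mathcal A.\tag{1}$$

### 2.2 Standard facts

In (F1) and (F3), $K$ is a convex body of dimension $j$. The *width* of a linear functional on $K$ is its maximum minus its minimum.

- **(F1)** If a functional has width $w>0$, the part of $K$ where it lies in an interval of length $\ell$ has at most a fraction $j\ell/w$ of the volume. (The body contains two cones over its largest section.)
- **(F2)** If $X$ is compact and convex, of dimension at most $j$, with centroid $x_0$, then $x_0-(x-x_0)/j\in X$ for all $x\in X$ [Bonnesen and Fenchel, 1934]. Hence a polytope in $\mathbb R^j$ with width at least $w$ along each of its defining unit normals contains a ball of radius $w/(j+1)$.
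- **(F3)** If $K$ has a chord of length $\ell$ and $\pi$ projects orthogonally along it, then $\mathrm{vol}_j(K)\ge(\ell/j)\,\mathrm{vol}_{j-1}(\pi K)$. (Chord length is concave on $\pi K$.)
- **(F4)** The distance from a point to a nonempty polyhedron $\{z:Gz\le b\}$ is at most a constant times its largest constraint violation. The constant depends only on $G$ [Hoffman, 1952].
- **(F5)** Suppose $\max\{g\cdot z:Gz\le b\}$ and $\max\{g\cdot z:Gz\le b'\}$ are finite. Each optimum of the first is within a constant times $\|b-b'\|_\infty$ of an optimum of the second. The constant depends only on $G$ [Schrijver, 1986, Theorem 10.5].

## 3 The Worst Case over Linear Programs

In this section $d\ge1$ coordinates of $c$ are unknown, each in a known interval of length $R$, and the others are known. Let $\mathcal I$ be the resulting $d$-dimensional cube.

### 3.1 The Lower Bound

We build an agent who reveals only the first coordinate that is mispriced. An LP can only approximate this behavior. In particular, the interested party could try to tune one coordinate so finely that it acts as an extra threshold for another. We use the low-order digits of the costs to prevent this.

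**Theorem 1.** *Let $R\ge2^{10}\epsilon$ and $T=\lfloor d\log(R/\epsilon)-10d\rfloor$. There are a cube $\mathcal I$ and a design instance with $n=d+1$, $k=d$ and $2d+1$ vertices such that:*

- *every $c\in\mathcal I$ is $\epsilon$-solvable;*
- *for every randomized strategy there is a $c\in\mathcal I$ for which the agent picks $x_T$ within $T$ rounds with probability at most $1/2$.*

*The vertices have bit length polynomial in $d$ and $\log(R/\epsilon)$.*

*Proof.* Let $e_0,\dots,e_d$ be the standard basis and $M=16d(2d+1)^T$. Put
$$P=\mathrm{conv}\big(\{0\}\cup\{M^{-j}(e_0\pm e_j):1\le j\le d\}\big),\qquad x_T=0,\qquad g=0.$$
Let $\mathcal I=\{2\epsilon\}\times[0,R]^d$ and $D=\{0\}\times[-R,0]^d$. Writing $z_j=c_j+\Delta_j$, the two vertices of index $j$ cost $M^{-j}(2\epsilon\pm z_j)$. The change with $z_1=\dots=z_d=0$ is admissible and $\epsilon$-robust.

Let $m=\lfloor R/(5\epsilon)\rfloor\ge R/(8\epsilon)$, and draw $c_1,\dots,c_d$ independently and uniformly from $[0,5\epsilon m)$. By averaging, it suffices to bound the success probability of a deterministic strategy.

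*Reduction to an ideal agent.* The ideal agent picks the cheaper vertex of the first index $j$ with $|z_j|>2\epsilon$, and picks $x_T$ if there is no such index. The real agent does the same unless
$$2\epsilon\le|z_j|\le2\epsilon+R/M\quad\text{for some }j.\tag{2}$$
Indeed, outside (2) the first such index saves more than $M^{-j-1}R$, which exceeds the saving from any later index.

Each $c_j$ has density at most $2/R$, so for a fixed $\Delta$ event (2) has probability at most $4d/M$. The strategy's decision tree against the ideal agent contains at most $(2d+1)^T$ changes. By a union bound, the real and ideal runs coincide with probability at least $3/4$.

*The ideal run.* Write $c_j=5\epsilon i_j+u_j$ with $0\le u_j<5\epsilon$, and condition on all the $u_j$. The integers $i_j$ remain independent and uniform over $m$ values.

Say that a change *passes* $j$ if $|z_1|,\dots,|z_j|\le2\epsilon$. Let $t_j$ be the number of responses of index $j$ before the first change that passes $j$. Put $t_j=\infty$ if none of the $T$ changes passes $j$. Then $t_j$ depends only on $i_1,\dots,i_j$.

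Fix $i_1,\dots,i_{j-1}$ and suppose $t_j=t<\infty$. The signs of these $t$ responses determine the run up to and including the first change that passes $j$. That change determines $i_j$, since it confines $c_j$ to an interval of length $4\epsilon$. So at most $2^t$ values of $i_j$ have $t_j=t$, and
$$\mathbb E\big[2^{-t_j/2}\mid i_1,\dots,i_{j-1}\big]\le\frac1m\sum_{r=1}^m2^{-\lfloor\log r\rfloor/2}\le\frac1m\sum_{r=1}^m\sqrt{2/r}\le\sqrt{8/m}.$$
Inducing $x_T$ requires $\sum_jt_j\le T$, and $T\le d\log(m/128)$. By Markov's inequality this has probability at most $2^{T/2}(8/m)^{d/2}\le4^{-d}$. The real run therefore succeeds with probability at most $1/4+1/4$. □

### 3.2 A Matching Elicitation Algorithm

Assume $L=\log(R/\epsilon)\ge1$, and set
$$\eta=\frac1{8L},\qquad\theta=\frac\eta{8n},\qquad\tau=\frac{\epsilon\theta^5}8.$$
Let $H$ be the affine hull of $\mathcal I$. Volumes are taken in $H$. Define
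$$\Gamma=\{(c,\Delta)\in H\times D:\ a\cdot(c+\Delta)\le-\tfrac\epsilon4\|a\|_1\ \ \forall a\in\mathcal A\}.$$
Let $K_0$ be the polytope of those $c\in H$ that occur in some pair of $\Gamma$ and are within $\ell_\infty$-distance $\tau$ of $\mathcal I$. The function $\mathrm{val}(c)=\max\{g\cdot\Delta:(c,\Delta)\in\Gamma\}$ is concave on $K_0$. The *relaxed cell* of a response $a$ is
$$C_a(\Delta)=\{c\in H:\ (a-a')\cdot(c+\Delta)\ge-\tau\|a-a'\|_1\ \ \forall a'\in\mathcal A\}.$$

The next lemma replaces Grünbaum's inequality. The idea is that two different responses cannot each account for most candidates. A majority response should therefore persist as $\Delta$ moves continuously, and we can move to a change that rules it out. Since relaxed cells overlap, the majority response can in fact drift, and the proof bounds this drift.

**Lemma 1.** *Let $K\subseteq K_0$ be a convex body in $H$ with uniform probability measure $\mu$, and let $\bar g$ be a median of $\mathrm{val}$ under $\mu$. Some $\Delta\in D$ has $g\cdot\Delta\ge\bar g$ and $\mu(C_a(\Delta))\le\frac12+\eta$ for all $a\ne0$.*

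*Proof.* Let $\Gamma'=\{(c,\Delta)\in\Gamma:c\in K,\ g\cdot\Delta\ge\bar g\}$. Let $K'$ and $D'$ be its projections to costs and to changes. These sets are compact and convex, and $\mu(K')\ge1/2$.

Call $a\ne0$ *heavy at* $\Delta$ if $\mu(C_a(\Delta))>\frac12+\eta$. Suppose for contradiction that every $\Delta\in D'$ has a heavy response. Let $w(a)$ be the width of $c\mapsto a\cdot c$ on $K$. This is a seminorm in $a$.

If $c\in C_a(\Delta)$ and $(c',\Delta')\in\Gamma'$, taking $a'=0$ in the definition of the cell gives
$$a\cdot(c-c')\ge a\cdot(\Delta'-\Delta)+\tfrac\epsilon8\|a\|_1.\tag{3}$$
So if $a$ is heavy at $\Delta\in D'$, then
$$\|a\|_1\le8w(a)/\epsilon\qquad\text{and}\qquad a\cdot(\Delta'-\Delta)\le w(a)\quad\forall\Delta'\in D'.\tag{4}$$

*A path of changes.* Let $\Delta_0$ be the centroid of $D'$, and let $a_0$ be heavy there. Choose $(\bar c,\bar\Delta)\in\Gamma'$ maximizing $a_0\cdot\bar c$, and put $h=\bar\Delta-\Delta_0$. With $N=\lceil\theta^{-3}\rceil$, define
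$$\Delta_i=\Delta_0+(1-\theta)\tfrac iN h\qquad(1\le i\le N).$$
Choose $a_i$ heavy at $\Delta_i$, and let $\omega=\max_{0\le i\le N}w(a_i)$, which is positive by (4).

By (F2), $\Delta_0-h/n\in D'$. Also $\Delta_N+\theta h=\bar\Delta\in D'$. So (4) gives $-a_0\cdot h\le n\omega$ and $a_N\cdot h\le\omega/\theta$. Hence
$$(a_N-a_0)\cdot h\le2\omega/\theta.\tag{5}$$

*The drift is small.* Put $b_i=a_{i+1}-a_i$. The cells $C_{a_i}(\Delta_i)$ and $C_{a_{i+1}}(\Delta_{i+1})$ intersect in measure more than $2\eta$. On their intersection,
$$-b_i\cdot\Delta_{i+1}-\tau\|b_i\|_1\le b_i\cdot c\le-b_i\cdot\Delta_i+\tau\|b_i\|_1.$$
By (F1),
$$w(b_i)\le\frac d{2\eta}\Big(\frac{1-\theta}N\,b_i\cdot h+2\tau\|b_i\|_1\Big).$$
We sum over $i$. The first terms telescope and are bounded by (5). For the second terms, (4) gives $\|b_i\|_1\le16\omega/\epsilon$. Since $d/(2\eta)\le1/(16\theta)$ and $\theta^{-3}\le N\le2\theta^{-3}$,
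$$\sum_{i=0}^{N-1}w(b_i)\le\frac1{16\theta}\big(2\theta^2\omega+8\theta^2\omega\big)\le\theta\omega.$$
Thus $w(a_i-a_0)\le\theta\omega$ for all $i$. In particular $w(a_0)\ge\omega/2$.

*The last response is not heavy.* Pick $c_0$ with $(c_0,\Delta_0)\in\Gamma'$, and let $c_N=\theta c_0+(1-\theta)\bar c$. Then $(c_N,\Delta_N)\in\Gamma'$. By (3), each $c\in K\cap C_{a_N}(\Delta_N)$ has $a_N\cdot(c-c_N)\ge0$. Therefore
$$a_0\cdot c\ge a_0\cdot c_N-\theta\omega\ge a_0\cdot\bar c-2\theta\omega.$$
The points with $a_0\cdot c>a_0\cdot\bar c$ lie outside $K'$, so they have measure at most $1/2$. The remaining points lie in a slab whose measure, by (F1), is at most $2d\theta\omega/w(a_0)\le4d\theta<\eta$. So $a_N$ is not heavy at $\Delta_N$, a contradiction. □

**Algorithm 1** Median Elicitation

```
K ← K_0
while vol(K) ≥ (2τ)^d do
    ḡ ← a median of val on K
    Make the change Δ given by Lemma 1; observe the response a
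    if a ≠ 0 then K ← K ∩ C_a(Δ)
    else K ← closure of {c ∈ K : val(c) > ḡ}
return the best change that induced x_T
```

**Theorem 2.** *For every design instance and every $\epsilon$-solvable $c\in\mathcal I$, Algorithm 1 has a winning round. It stops within $dL+O(d\log(2nL))$ rounds, where $L=\log(R/\epsilon)\ge1$ and the implied constant is absolute.*

*Proof.* Each update preserves convexity and multiplies the volume by at most $\frac12+\eta$. Initially the volume is at most $(R+2\tau)^d$. Since $\eta\le1/8$, we have $-1/\log(\frac12+\eta)\le1+5\eta$. The number of rounds is thus at most
$$1+(1+5\eta)\,d\log(R/\tau)=1+\Big(1+\frac5{8L}\Big)d\big(L+3+5\log(64nL)\big).$$

Let $c^*$ be the true cost vector and $Q=\{c\in H:\|c-c^*\|_\infty\le\tau\}$. By (1), $Q\subseteq K_0$ and $\mathrm{val}\ge\mathrm{OPT}_\epsilon(c^*)$ on $Q$. The relaxed cell of every observed response contains $Q$. If a round induces $x_T$ but is not winning, then $\bar g\le g\cdot\Delta<\mathrm{OPT}_\epsilon(c^*)$, so $Q$ survives that update too. As $Q$ has volume $(2\tau)^d$, the loop cannot end before a winning round. □

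## 4 A Fixed Linear Program

The polytope in Theorem 1 becomes more skewed as $\epsilon$ shrinks. We now fix $\Pi$ and let $\epsilon\to0$.

### 4.1 The Lower Bound

**Theorem 3.** *For each $k\ge1$ there is a design instance with $n=\dim D=k$ such that, for every $\epsilon\in(0,1]$, all $c\in[-1,0]^k$ are $\epsilon$-solvable. A randomized strategy that wins within $T$ rounds with probability at least $1/2$ for each such $c$ must have*
$$T\ge\frac{k\log(1/\epsilon)-k-1}{\log(k+1)}.$$

*Proof.* Let $P=\{x\ge0:\sum_jx_j\le1\}$, $x_T=0$, $D=[0,2]^k$ and $g=(-1,\dots,-1)$. Let the agent always pick a vertex. The best $\epsilon$-robust change is $\Delta_j=\epsilon/2-c_j$.

A win requires $c+\Delta\ge0$ and $\sum_j(c_j+\Delta_j)\le k\epsilon/2$. A given change therefore wins on a set of costs of volume at most $(k\epsilon/2)^k/k!\le(2\epsilon)^k$. A deterministic strategy has at most $(k+1)^T$ changes in its decision tree. Averaging over uniform $c$ gives $(k+1)^T(2\epsilon)^k\ge1/2$. □

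The rest of this section shows that no fixed instance is substantially harder. We first treat an idealized problem in which all decision regions meet at one unknown point, the *apex*, and queries can be placed freely around it. We then show that the real problem has this form at all but a bounded number of scales.

### 4.2 Locating an Apex

**Lemma 2.** *Let the finite set $B$ affinely span $\mathbb R^j$, with $j\ge1$. There is a constant $M_B$ with the following property. For every convex body $K$ inside the ball of radius $r$ about $0$, there is a $y$ with $|y|\le M_Br$ such that each cell*
$$\{x\in K:(b-b')\cdot(y-x)\ge0\ \ \forall b'\in B\},\qquad b\in B,$$
*has at most a fraction $1/(j+1)$ of the volume of $K$.*

*Proof.* Let $\mu_b(y)$ be the volume fraction of the cell of $b$. These functions are continuous and sum to one. Choose $p$ in the interior of $\mathrm{conv}\,B$ and outside the affine hull of every set of at most $j$ points of $B$. Define
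$$\Phi(y)=\sum_{b\in B}\max\Big\{0,\ \mu_b(y)-\frac1{j+1}\Big\}(b-p).$$
At most $j$ coefficients are positive. By the choice of $p$, a zero of $\Phi$ must have all coefficients zero, so it is the point we seek.

Suppose $\mathrm{conv}\,B$ contains the ball of radius $\iota$ about $p$, and take $M_B=2+\mathrm{diam}(B)/\iota$. Let $|y|=M_Br$ and $\mu_b(y)>0$. Some $x\in K$ satisfies $(b-p)\cdot(y-x)\ge\iota|y-x|$, so
$$(b-p)\cdot y\ge\iota(M_B-1)r-\mathrm{diam}(B)\,r>0.$$
Hence $\Phi(y)\cdot y\ge0$ on this sphere. If $\Phi$ had no zero in the ball, Brouwer's theorem would give a fixed point of $y\mapsto-M_Br\,\Phi(y)/|\Phi(y)|$. That point would lie on the sphere and have $\Phi(y)\cdot y<0$, a contradiction. □

Small volume alone does not locate the apex, because the candidate set may become long and thin. We project out each direction once it is known accurately. This produces the sum $S_k$.

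**Lemma 3.** *Let $B\subset\mathbb R^k$ be finite and nonempty, let $U=\mathrm{span}(B-B)$, and let $\eta>0$. There is a constant $C$ such that, for every $\sigma\in(0,1)$, a procedure* LOCATE *has the following properties.*

*(i) It makes queries $q\in U$ with $|q|\le C$ and receives answers $b\in B$. Whatever the answers, it stops within $(1+\eta)S_k\log(1/\sigma)+C$ queries and returns $\hat u\in U$ with $|\hat u|\le C$.*

*(ii) Suppose $u\in U$, $|u|\le1$, and every answer satisfies $(b-b')\cdot(q-u)\ge-\sigma$ for all $b'\in B$. Then $|\hat u-u|\le C\sigma$.*

*Proof.* Constants depend only on $B$ and $\eta$. Let $k'=\dim U$. If $k'=0$, return $0$. Otherwise run stages $j=k',\dots,1$. Stage $j$ starts with:

- a $j$-dimensional subspace $E\subseteq U$, with orthogonal projection $\pi$;
- a vector $p\in U\cap E^\perp$ of norm $O(1)$;
- a polytope $K\subset E$ within distance $O(1)$ of the origin;
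- a finite list $\mathcal N$ of unit vectors in $E$, containing the defining normals of $K$ and the normalized nonzero differences of points of $\pi B$.

Under the hypothesis of (ii), we maintain $\pi u\in K$ and $|p-(u-\pi u)|=O(\sigma)$. The pair $(E,\mathcal N)$ will range over a finite family that does not depend on $\sigma$, so constants can be chosen uniformly over it.

*Within a stage.* Take $y$ from Lemma 2 for $\pi B$ and $K$, and query $q=p+y$. Under the hypothesis of (ii), the answer $b$ satisfies $\pi(b-b')\cdot(y-\pi u)\ge-\sigma_j$ for all $b'$, where $\sigma_j$ is a known constant multiple of $\sigma$. Replace $K$ by
$$\{x\in K:\pi(b-b')\cdot(y-x)\ge-\sigma_j\ \ \forall b'\in B\}.\tag{6}$$

Call $K$ *fat* if its width along every vector of $\mathcal N$ is at least $w_j$. The set (6) is covered by one cell from Lemma 2 and at most $|B|$ slabs. The slabs have thickness $O(\sigma_j)$ and normals in $\mathcal N$. Choose $w_j$ to be a large constant multiple of $\sigma_j$. Then, by (F1), each update of a fat $K$ multiplies its volume by at most $(j+1)^{-1/(1+\eta)}$.

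Each stage will start with a fat $K$. In the first stage, $E=U$, $p=0$, and $K$ is a centered cube of sufficiently large constant side. A stage ends at the first update that leaves $K$ empty or not fat. This must happen, because a fat $K$ contains a ball of radius $w_j/(j+1)$ by (F2). If $K$ is empty, return $0$.

*Between stages.* Otherwise $K$ has width less than $w_j$ along some $\nu\in\mathcal N$. Add $(\nu\cdot x)\nu$ to $p$, for any $x\in K$, and replace $E$ by $E\cap\nu^\perp$.

Let $K^-$ be the polytope just before the last update. It is fat, so it contains a ball of radius $w_j/(j+1)$. Project $K^-$ along $\nu$. Then enlarge the projection by a constant factor about the center of the projected ball, so that it contains a ball of radius $w_{j-1}$. This is the next $K$.

By Fourier–Motzkin elimination, the new $K$ is defined by normals from a finite list determined by $\mathcal N$ and $\nu$. This gives the next $\mathcal N$ and shows that the family of pairs $(E,\mathcal N)$ is finite. The invariants are preserved. After stage 1, return $\hat u=p$. This proves (ii).

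*Counting queries.* Let stage $j$ make $t_j$ queries. Let $\Psi_j=\log(\mathrm{vol}_j(K)/\sigma^j)$ at its start, with $\Psi_0=0$. Since $K$ is bounded, $\Psi_j\le j\log(1/\sigma)+O(1)$. Applying (F3) to $K^-$ gives
$$\Psi_{j-1}\le\Psi_j-\frac{t_j\log(j+1)}{1+\eta}+O(1).$$
If the run stops early in stage $j$, the same inequality holds with all later $\Psi_i$ and $t_i$ set to zero, because $K^-$ contains a ball of radius $w_j/(j+1)$. Hence, for every $j$,
$$\sum_{i\le j}t_i\log(i+1)\le(1+\eta)\,j\log(1/\sigma)+O(1).$$
Put $\alpha_j=1/\log(j+1)$ for $j\le k'$ and $\alpha_{k'+1}=0$. Multiply the $j$th inequality by $\alpha_j-\alpha_{j+1}\ge0$ and sum. The result is $\sum_it_i\le(1+\eta)S_{k'}\log(1/\sigma)+O(1)$. □

### 4.3 Minimizing a Function with Known Slopes

Let $A\subset\mathbb R^k$ be a known finite set, and let $D=\{z\in\mathbb R^k:h_i\cdot z\le f_i\ \forall i\}$ be a known nonempty polytope. Consider
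$$F(z)=\max_{a\in A}(a\cdot z+\beta_a),$$
where the intercepts $\beta_a$ are arbitrary and unknown. A query at $z\in D$ returns a maximizing $a$, but no function value.

Let $Z^*$ be the set of minimizers of $F$ on $D$, and let $F^*$ be the minimum. Let $\bar a=\max(1,\max_a|a|)$. By (F4) there is a $\gamma>0$, independent of $\beta$, such that
$$F(z)-F^*\ge\gamma\,\mathrm{dist}(z,Z^*)\qquad\forall z\in D.\tag{7}$$

We first show that progress can be checked at constant cost. Put $M_0=4\bar a/\gamma$. For $y\in D$, the procedure TEST$(y,r)$ queries a maximal $r$-separated subset of $\{x\in D:|x-y|\le M_0r\}$. This takes at most $(2M_0+1)^k$ queries. It accepts if every queried point $x$, with answer $a$, satisfies $a\cdot(x-y)\ge-\bar ar$.

**Lemma 4.** TEST$(y,r)$ *accepts if $\mathrm{dist}(y,Z^*)\le r$, and rejects if $\mathrm{dist}(y,Z^*)>2M_0r$.*

*Proof.* In the first case, $a\cdot(x-y)\ge F(x)-F(y)\ge F^*-F(y)\ge-\bar ar$.

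In the second case, let $z\in Z^*$ be nearest to $y$, at distance $\delta$. Let $x_0$ be the point of the segment $[y,z]$ at distance $M_0r$ from $y$. Some queried $x$ has $|x-x_0|\le r$. By (7), its answer satisfies
$$a\cdot(z-x)\le F^*-F(x)\le-\gamma(\delta-M_0r).$$
With $\lambda=M_0r/(\delta-M_0r)\le1$, we have $x-y=\lambda(z-x)+(1+\lambda)(x-x_0)$. So $a\cdot(x-y)\le-\gamma M_0r+2\bar ar=-2\bar ar$, and the test rejects. □

**Lemma 5.** *For every $\eta>0$ there is a constant $C=C(A,D,\eta)$ such that, for all $\beta$ and all $\delta\in(0,1]$, a point of $D$ within distance $\delta$ of $Z^*$ can be found with at most $(S_k+\eta)\log(1/\delta)+C$ queries, all in $D$.*

*Proof.* We guess which constraints and pieces are nearly tight, run LOCATE, and test the result.

A *hypothesis* is a pair $(J,A')$, where $A'\subseteq A$ is nonempty and the affine space $Z_J=\{z:h_i\cdot z=f_i\ \forall i\in J\}$ is nonempty. Let $W$ be the direction space of $Z_J$. Let $B=\pi_WA'$ be the orthogonal projection of $A'$ to $W$, and let $U=\mathrm{span}(B-B)$. Arrange the finitely many hypotheses in a cycle and start with any of them.

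We choose constants in the following order: a small $\eta'$ for use in Lemma 3; a large $\Lambda$; $\sigma=1/(C_2\Lambda)$; and a small $\xi$. The constants $C_1,C_2,C_3$ below do not depend on $\Lambda$. No constant depends on $\beta$ or $\delta$.

*The procedure.* Let $s_0=\max(1,\mathrm{diam}\,D)$ and $s_t=s_0\Lambda^{-t}$. We maintain $y_t\in D$ with $\mathrm{dist}(y_t,Z^*)\le s_t$, starting from any $y_0\in D$. We stop at the first $t^*$ with $s_{t^*}\le\delta$.

In phase $t$, write $y=y_t$, $s=s_t$ and $r=s/(2M_0\Lambda)$. Under the current hypothesis:

1. Project $y$ to $y^\circ\in Z_J$. Fail if $|y-y^\circ|>3s$.
2. Run LOCATE for $B$ and $\sigma$. Implement its query $q$ by querying $y^\circ+2sq$ and passing on $\pi_Wa$. Fail before querying if the point is outside $D$. Fail also if $a\notin A'$.
3. Put $y'=y^\circ+2s\hat u$. If $y'\in D$ and TEST$(y',r)$ accepts, set $y_{t+1}=y'$. Otherwise fail.

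After a failure, move to the next hypothesis. Also run TEST$(\cdot,r)$ on an $r$-net of $\{z\in D:|z-y|\le s\}$, and let $y_{t+1}$ be an accepted point. By Lemma 4 such a point exists, and in both cases the invariant is preserved.

A phase costs at most $(1+\eta')S_k\log\Lambda+C_3$ queries. A failure costs a further constant depending on $\Lambda$. There are at most $1+\log(s_0/\delta)/\log\Lambda$ phases. Taking $\eta'$ small and $\Lambda$ large, it therefore suffices to bound the number of failures by a constant.

*One minimizer serves all failed phases.* By Lemma 3(i), the points in step 2 and the point $y'$ lie within $C_1s$ of $y$, for some $C_1\ge1$. Fix a complete run, and let $z^*\in Z^*$ be nearest to the final point $y_{t^*}$. A failed phase moves by at most $s_t$. So if phase $t$ fails and $\Lambda\ge2C_1+1$, then
$$|y_t-z^*|\le s_t+\sum_{t'>t}C_1s_{t'}+s_{t^*}\le2s_t.\tag{8}$$

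The *slacks* at $z^*$ are the nonnegative numbers $f_i-h_i\cdot z^*$ and $F^*-a\cdot z^*-\beta_a$. Call phase $t$ *regular* if no slack lies in $[\xi s_t,s_t/\xi]$. The *correct hypothesis* for phase $t$ consists of the constraints and pieces whose slack is below $\xi s_t$.

For small $\xi$ this is indeed a hypothesis. Some piece has slack zero. Also, if $Z_J$ is empty, then $\max_{i\in J}(f_i-h_i\cdot z)$ is bounded away from zero on the compact set $D$, and we take $\xi s_0$ below all such bounds.

*A regular phase with the correct hypothesis does not fail.* Suppose it does, so that (8) holds. Let $z^\circ$ be the projection of $z^*$ to $Z_J$. By (F4), $|z^\circ-z^*|=O(\xi s)$. For small $\xi$ we get $|y-y^\circ|\le|y-z^\circ|\le3s$, so step 1 succeeds. Also $|z^\circ-y^\circ|\le2s$. Define
$$u=\frac{\pi_U(z^\circ-y^\circ)}{2s},\qquad\ell=y^\circ+2su-z^\circ.$$
Then $|u|\le1$, $|\ell|\le2s$ and $\ell\in W\cap U^\perp$. In particular, $a\cdot\ell$ is the same for all $a\in A'$.

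Consider the ball of radius $(C_1+2)s$ about $z^*$. For small $\xi$, regularity implies that throughout this ball all constraints outside $J$ hold and all maximizing pieces belong to $A'$. The points in step 2 and the point $y'$ lie in this ball and in $Z_J$. So they lie in $D$, and step 2 succeeds.

At a query $z=y^\circ+2sq$, the answer $a$ satisfies $(a-a')\cdot(z-z^*)\ge-\xi s$ for all $a'\in A'$. Since
$$z-z^*=2s(q-u)+\ell+(z^\circ-z^*),$$
we obtain $\pi_W(a-a')\cdot(q-u)\ge-O(\xi)\ge-\sigma$. Lemma 3(ii) now gives
$$|y'-(z^*+\ell)|\le2s|\hat u-u|+|z^\circ-z^*|=O((\sigma+\xi)s)\le r,$$
provided $C_2$ is large and $\xi$ is small.

Both points $z^*\pm\ell$ lie in the ball, and they have the same slacks as $z^*$ in the constraints of $J$. So they lie in $D$, and $F(z^*\pm\ell)=F^*\pm a\cdot\ell$ for any $a\in A'$. Minimality of $F^*$ forces $a\cdot\ell=0$. Thus $z^*+\ell\in Z^*$, and the test in step 3 accepts. This contradicts the assumed failure.

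*Counting failures.* Each slack makes at most $1+2\log(1/\xi)$ phases irregular. Each slack also leaves the correct hypothesis at most once, and never re-enters it. The regular phases therefore form a bounded number of intervals, each with a single correct hypothesis. Within an interval, each failure advances the cycle, and failures cease once the correct hypothesis is reached. The total number of failures is bounded by a constant. □

### 4.4 Solving the Dynamic LP Formulation

**Theorem 4.** *For every design instance $\Pi$ with $\dim D=k\ge1$ and every $\eta>0$, there is a constant $C=C(\Pi,\eta)$ with the following property. For every $\epsilon\in(0,1]$, a deterministic strategy that uses only admissible changes wins within*
$$(S_k+\eta)\log(1/\epsilon)+C$$
*rounds, for every $\epsilon$-solvable $c\in\mathbb R^n$.*

*Proof.* Let $D_0=\{\Delta\in D:a\cdot(c+\Delta)\le0\ \forall a\in\mathcal A\}$, which is nonempty. On $D$, the function $\max_{a\in\mathcal A}a\cdot(c+\Delta)$ vanishes on $D_0$. By (F4) it is at least $\gamma_0\,\mathrm{dist}(\Delta,D_0)$, where $\gamma_0>0$ does not depend on $c$.

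Choose $\lambda>0$ with $\lambda|g|<\gamma_0$, and put
$$F(\Delta)=\max_{a\in\mathcal A}a\cdot(c+\Delta)-\lambda\,g\cdot\Delta.$$
Moving a point of $D\setminus D_0$ to its nearest point in $D_0$ strictly decreases $F$. So the minimizers of $F$ on $D$ are exactly the maximizers of $g\cdot\Delta$ on $D_0$.

On the affine hull of $D$, the slopes of $F$ form a known finite set independent of $c$. Each response of the agent identifies a maximizing slope. Lemma 5 with $\delta=\epsilon$ therefore finds a point $y$ within $\epsilon$ of a maximizer of $g\cdot\Delta$ on $D_0$.

The constraints (1) differ from those of $D_0$ by $O(\epsilon)$ in their right-hand sides. By (F5), some $\epsilon$-robust $\Delta^*$ with $g\cdot\Delta^*=\mathrm{OPT}_\epsilon(c)$ lies within $C_4\epsilon$ of $y$, where $C_4$ depends only on $\Pi$.

Cover this ball by a constant number of closed axis-aligned cubes of side $\epsilon/4$. In each cube that meets $D$, try the admissible change with the largest goal value. For a cube containing $\Delta^*$, this change has value at least $\mathrm{OPT}_\epsilon(c)$. By (1) it also satisfies $a\cdot(c+\Delta)\le-\frac\epsilon4\|a\|_1$ for all $a$. The target is then the unique optimum, and the round is winning. □

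Since $S_k=(1+O(1/\log k))\,k/\log k$, Theorems 3 and 4 agree in the leading term. For $k\ge2$ we have $S_k<k$. So, for small $\eta$, Theorem 1 shows that the constant $C$ cannot be bounded in terms of the dimensions and the number of vertices alone.

## 5 Conclusion

We gave lower bounds, with strategies that match their leading terms, for environment design with an LP agent, a single target and a linear goal. In the worst case, each unknown cost requires one round per bit of precision. For a fixed program at high precision, the largest possible rate is governed by the number $k$ of adjustable costs and is asymptotically $k/\log_2k$ rounds per bit.

Three questions remain open. Can these rates be attained in polynomial time? Can the additive constant in Theorem 4, which our proof makes very large, be made polynomial in the size of the LP? What is the exact rate for a given $k$, between $k/\log_2(k+1)$ and $S_k$?
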